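\documentclass[a4paper,11pt]{amsart}
\usepackage{amsmath,amssymb,amsthm,enumerate,fullpage,hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator*{\argmax}{arg\,max}

\title{A short proof of the first order expansion of robust risk for deep residual networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Garc\'ia Trillos and Garc\'ia Trillos approximate the worst risk of a deep ResNet over a Wasserstein ball of radius $\delta$ by a gradient-penalized risk, with error $O(\delta^2)$. We give a short and self-contained proof of this theorem. One application of the product rule writes the Taylor remainder of the loss exactly in terms of the remainders of the layers. The flow of the network is never differentiated, and no second derivatives are needed. The proof bypasses a Hessian bound that the original argument uses but that does not follow from its hypotheses, and it shows how the error depends on the parameters. The same computation also proves the Pontryagin principle for the penalized problem.
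\end{abstract}

\maketitle

\section{Introduction}

How much must one know about a neural network to see that an adversary acts on it as a gradient penalty? The question concerns the distributionally robust problem and the regularized problem
\[
\inf_{\theta\in\Theta}\ \sup_{\tilde\mu:\,W_p(\mu_0,\tilde\mu)\le\delta}J(\tilde\mu,\theta)
\qquad\text{and}\qquad
\inf_{\theta\in\Theta}\ \{J(\mu_0,\theta)+\delta\,G(\theta)\},
\]
where $J$ is a risk, $\mu_0$ is the data distribution, and $G(\theta)$ is a norm of the gradient of the loss with respect to the input. The main theorem of Garc\'ia Trillos and Garc\'ia Trillos \cite[Theorem 1.9]{GT} says that for deep ResNets the two objectives differ by $O(\delta^2)$. Their second result \cite[Theorem 1.13]{GT} is a Pontryagin principle for the regularized problem.

A proof of the main theorem has to linearize the loss of the network with a quadratic error, and then maximize the linear term over the Wasserstein ball. The second task is a known use of H\"older's inequality. In \cite{GT} the first task is referred to a global bound on the Hessian of the loss, which is asserted without proof and can fail even for the square loss. Our goal is to show that the Hessian can be left out. Pairing the difference of two trajectories with the backpropagation variable gives the gradient and the error term together, in the identity \eqref{eq:identity} below. The whole proof then takes about a page.

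We first fix the setting, which is that of \cite{GT}. The results are stated in section \ref{sec:results}.

\subsection{Network models}

Let $\Theta_0\subset\R^m$, and let $\Theta$ be a nonempty family of Borel controls $\theta:[0,T]\to\Theta_0$. An input $x\in\R^d$ moves through the network according to
\begin{equation}\label{eq:X}
\dot X_{x,t}=f(X_{x,t},\theta_t),\qquad X_{x,0}=x.
\end{equation}
Given a terminal cost $\ell$ and a running cost $\Phi$, the loss and the risk are
\[
j(x,\theta):=\ell(X_{x,T},\theta_T)+\int_0^T\Phi(X_{x,t},\theta_t)\,dt,
\qquad J(\mu,\theta):=\int j(x,\theta)\,d\mu(x).
\]
The dual, or backpropagation, variable solves the linear equation
\begin{equation}\label{eq:P}
\dot P_{x,t}=-D_\xi f(X_{x,t},\theta_t)^\top P_{x,t}+\nabla_\xi\Phi(X_{x,t},\theta_t),
\qquad P_{x,T}=-\nabla_\xi\ell(X_{x,T},\theta_T).
\end{equation}
So that $j$ and $P$ are defined, it is understood that $\Phi(0,\theta_t)$ and $\nabla_\xi\Phi(0,\theta_t)$ are integrable in $t$ for each $\theta\in\Theta$. We put
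\[
b(\theta):=|\nabla_\xi\ell(0,\theta_T)|+\int_0^T|\nabla_\xi\Phi(0,\theta_t)|\,dt.
\]

\subsubsection{Further notation}
\begin{itemize}
\item The arguments of $f,\Phi,\ell$ are called $(\xi,\vartheta)\in\R^d\times\Theta_0$.
\item $|\cdot|$ is the Euclidean norm or its operator norm, $\|\cdot\|$ is an arbitrary norm on $\R^d$, and $\|\cdot\|_*$ is the dual of $\|\cdot\|$.
\item $\E$ is the expectation over $x\sim\mu_0$.
\item $R_\psi(\xi,\tilde\xi):=\psi(\tilde\xi)-\psi(\xi)-D\psi(\xi)(\tilde\xi-\xi)$ is the Taylor remainder of a differentiable map $\psi$.
\end{itemize}

\subsection{Adversarial learning}

Let $p\in[2,\infty]$ and $\frac1p+\frac1q=1$. For a coupling $\pi$ of $\mu_0$ and $\tilde\mu$, let $c(\pi)$ be the $L^p(\pi)$ norm of $(x,\tilde x)\mapsto\|\tilde x-x\|$. The distance $W_p(\mu_0,\tilde\mu)$ is the infimum of $c(\pi)$ over all couplings. The two objectives are
\[
V_\delta(\theta):=\sup_{\tilde\mu:\,W_p(\mu_0,\tilde\mu)\le\delta}J(\tilde\mu,\theta),
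\qquad
U_\delta(\theta):=J(\mu_0,\theta)+\delta\,G(\theta),
\]
where $G(\theta):=(\E\|\nabla_xj(x,\theta)\|_*^q)^{1/q}$. Their infima over $\Theta$ are denoted by $V_\delta^*$ and $U_\delta^*$.

\subsection{Regularized risk minimization and its control problem}\label{sec:results}

The following hypotheses are Assumptions 1.7 and 1.8 of \cite{GT}, less the differentiability of $\ell$ in $\vartheta$, which we do not need.

\begin{assumption}\label{A1}\
\begin{enumerate}[i.]
\item $|f|\le M$, and $f,\Phi$ are continuous in $\vartheta$. The maps $f,\Phi,\ell$ are differentiable in $\xi$, and these derivatives are $L$-Lipschitz in $\xi$ for every $\vartheta$.
\item $\supp\mu_0$ is bounded.
\end{enumerate}
\end{assumption}

\begin{assumption}\label{A2}
In addition to Assumption \ref{A1}, $f,\Phi,\ell$ are $C^2$ in $\xi$.
\end{assumption}

Under Assumption \ref{A1}, integration along a segment gives
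\begin{equation}\label{eq:R}
|R_\psi(\xi,\tilde\xi)|\le\tfrac L2|\tilde\xi-\xi|^2
\qquad\text{for }\psi=f(\cdot,\vartheta),\ \Phi(\cdot,\vartheta),\ \ell(\cdot,\vartheta).
\end{equation}
Taking $|\tilde\xi-\xi|=1$ shows that $|D_\xi f|\le\Lambda:=2M+L/2$, so \eqref{eq:X} and \eqref{eq:P} have unique absolutely continuous solutions. By \eqref{eq:R}, $D_\xi f$ and $\nabla_\xi\Phi$ are also uniform limits of difference quotients, hence continuous in $\vartheta$.

\begin{theorem}[First order regularization]\label{thm:main}
Let $p\in[2,\infty]$, let $\|\cdot\|$ be any norm, and let Assumption \ref{A1} hold. Then $j(\cdot,\theta)$ is differentiable, $\nabla_xj(x,\theta)=-P_{x,0}$, and
\begin{equation}\label{eq:main}
|V_\delta(\theta)-U_\delta(\theta)|\le C\,(1+b(\theta))\,\delta^2
\qquad\text{for all }\theta\in\Theta,\ \delta\ge0,
\end{equation}
where $C$ depends only on $M$, $L$, $T$, $\supp\mu_0$ and the norm. Suppose also that one of the following holds:
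\begin{enumerate}[(a)]
\item $b$ is bounded on $\Theta$;
\item $D_x^2j$ exists and is bounded on $\R^d\times\Theta$.
\end{enumerate}
Then $|V_\delta(\theta)-U_\delta(\theta)|\le K\delta^2$ with $K$ independent of $\theta$ and $\delta$, and consequently
\[
U_\delta^*-K\delta^2\le V_\delta^*\le U_\delta^*+K\delta^2.
\]
\end{theorem}

\begin{remark}
Theorem 1.9 of \cite{GT} asserts the uniform conclusion with neither (a) nor (b) among its hypotheses. Its proof uses (b), which is Assumption 1.12 there and is said to follow from Assumption 1.8. Example \ref{ex} shows that this implication fails, and that the uniform conclusion is false without some further condition. Theorem \ref{thm:main} contains everything that the argument of \cite{GT} establishes, namely case (b). It also gives the statement as printed whenever $\Theta_0$ is compact: $\ell$ is continuous in $\vartheta$ in \cite{GT}, so $\nabla_\xi\ell(0,\cdot)$ and $\nabla_\xi\Phi(0,\cdot)$ are continuous and (a) holds. For nonnegative costs, $V_\delta^*-U_\delta^*=O(\delta^2)$ needs neither condition; see Remark \ref{rem:nonneg}.
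\end{remark}

Since $\nabla_xj=-P_{x,0}$, minimizing $U_\delta$ is a control problem with state $(X,P)$. Its Hamiltonian is
\[
H(\xi,\varrho,\alpha,\beta,\vartheta):=\alpha\cdot f(\xi,\vartheta)-\Phi(\xi,\vartheta)
-\beta\cdot\big(D_\xi f(\xi,\vartheta)^\top\varrho-\nabla_\xi\Phi(\xi,\vartheta)\big).
\]
The second result uses two conventions that are implicit in \cite{GT}. First, $\Theta$ allows needle variations: a control stays in $\Theta$ when it is replaced by a constant $\vartheta\in\Theta_0$ on an open subinterval of $(0,T)$. Second, the initial value in \eqref{eq:beta} is defined. For $p=\infty$ this means that $P_{x,0}\ne0$ for $\mu_0$-a.e.\ $x$. For $p<\infty$ it means that $\E|P_{x,0}|^q>0$, and $|\varrho|^{q-2}\varrho$ is extended by continuity to $\varrho=0$.

\begin{theorem}[Pontryagin principle]\label{thm:pmp}
Let $p\in[2,\infty]$, let $\|\cdot\|$ be the Euclidean norm, and let Assumption \ref{A2} hold. Let $\theta$ minimize $U_\delta$ over $\Theta$, with state $(X,P)$. Then for $\mu_0$-a.e.\ $x$ there are absolutely continuous solutions of
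\begin{align}
\dot\beta&=D_\xi f\,\beta,
&\beta_{x,0}&=\delta\,(\E|P_{x,0}|^q)^{-1/p}\,|P_{x,0}|^{q-2}P_{x,0},\label{eq:beta}\\
\dot\alpha&=-D_\xi f^\top\alpha+\nabla_\xi\Phi-\Big(D^2_\xi\Phi-\sum_iP^iD^2_\xi f_i\Big)\beta,
&\alpha_{x,T}&=-\nabla_\xi\ell+D^2_\xi\ell\,\beta_{x,T},\label{eq:alpha}
\end{align}
with coefficients evaluated along $(X_{x,t},\theta_t)$, and for a.e.\ $t$
\[
\theta_t\in\argmax_{\vartheta\in\Theta_0}\ \E\big[H(X_{x,t},P_{x,t},\alpha_{x,t},\beta_{x,t},\vartheta)\big].
\]
\end{theorem}

\subsection{Other proofs in the literature}

For losses whose smoothness is \emph{assumed}, the expansion goes back to Gao, Chen and Kleywegt \cite{GCK}. Other versions are due to Kwon, Kim, Won and Paik \cite{KKWP}, on bounded domains, and to Bartl, Drapeau, Ob\l\'oj and Wiesel \cite{BDOW}, who compute the derivative of the robust value at $\delta=0$ under weak hypotheses. See also \cite[Theorem 8.7]{KSW}, and \cite{Sau} for higher orders. To apply these results to a deep ResNet, one must first derive their smoothness and growth conditions from \eqref{eq:X}.

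The closest proof, and the shortest we know, is that of \cite{GT}. Besides Taylor's formula, it uses four ingredients:
\begin{enumerate}[1.]
\item a bound on $D_x^2j$, which involves the first and second derivatives of the flow;
\item a separate computation with the linearized flow, to identify $\nabla_xj$ with $-P_{x,0}$;
\item a lifting of couplings to an atomless probability space;
\item the attainment of equality in a vector-valued H\"older inequality.
\end{enumerate}
Here the identity \eqref{eq:identity} replaces the first two, and this is the main simplification. The third is dropped, and the fourth gives way to an explicit almost optimal displacement. Apart from these two economies, our transport step is the known Taylor--H\"older argument of \cite{GCK,BDOW,GT}, and we claim no new idea in it.

For Theorem \ref{thm:pmp}, the proof in \cite{GT} removes the running cost by enlarging the state, introduces two variational equations with jumps, appeals to \cite{YZ} for the convergence of difference quotients to their solutions, and integrates by parts twice. We keep its needle variation and replace those steps by one product rule and a Lipschitz estimate.

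Pairing a dual variable with a \emph{finite} difference of trajectories is a classical device, the increment method of Rozonoer \cite{Roz}. It is used in \cite[Chapter 5]{YZ} to relate dual variables to the value function, and an estimate of this type underlies the training algorithms of Li, Chen, Tai and E \cite[section 3.2]{LCTE}. Other exact increment formulas are developed in \cite{PS}. Our contribution is to observe that this device supplies the analysis of the network needed for both theorems.

\subsection{Outline}

Section \ref{sec:proof} contains the whole proof of Theorem \ref{thm:main}. Section \ref{sec:uniform} discusses uniformity in $\theta$, and section \ref{sec:pmp} proves Theorem \ref{thm:pmp}. We conclude in section \ref{sec:concl}.

\section{First order regularization}

\subsection{Proof of Theorem \ref{thm:main}}\label{sec:proof}

\begin{proof}
Fix $\theta$ and omit it from the notation.

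\emph{Step 1: the network.} Let $x,\tilde x\in\R^d$ have trajectories $X,\tilde X$. Put $Z:=\tilde X-X$ and $P_t:=P_{x,t}$, and evaluate all remainders at $(X_t,\tilde X_t)$. By \eqref{eq:X} and \eqref{eq:P},
\begin{align*}
\frac{d}{dt}(P\cdot Z)&=P\cdot R_f+\nabla_\xi\Phi(X)\cdot Z=P\cdot R_f-R_\Phi+\Phi(\tilde X)-\Phi(X),\\
P_T\cdot Z_T&=-\nabla_\xi\ell(X_T)\cdot Z_T=R_\ell-\ell(\tilde X_T)+\ell(X_T).
\end{align*}
Integrating the first line and inserting the second gives
\begin{equation}\label{eq:identity}
j(\tilde x)-j(x)+P_0\cdot(\tilde x-x)=R_\ell+\int_0^T(R_\Phi-P\cdot R_f)\,dt.
\end{equation}
We have $|X_t|\le|x|+MT$, so Gr\"onwall's inequality yields
\begin{equation}\label{eq:gronwall}
|Z_t|\le e^{\Lambda T}|\tilde x-x|,\qquad
|P_t|\le e^{\Lambda T}\big(b(\theta)+L(1+T)(|x|+MT)\big).
\end{equation}
By \eqref{eq:R}, the right side of \eqref{eq:identity} is therefore at most $C(1+b(\theta)+|x|)\|\tilde x-x\|^2$ in absolute value. Hence $j$ is differentiable with gradient $g(x):=-P_{x,0}$, which is Borel and is bounded on $\supp\mu_0$. Moreover
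\begin{equation}\label{eq:taylor}
|j(\tilde x)-j(x)-g(x)\cdot(\tilde x-x)|\le K\|\tilde x-x\|^2
\qquad\text{for }x\in\supp\mu_0,\ \tilde x\in\R^d,
\end{equation}
with $K=C(1+b(\theta))$ after enlarging $C$. In case (a) we may take $K$ independent of $\theta$. The same is true in case (b), by Taylor's formula.

\emph{Step 2: the adversary.} Integrate \eqref{eq:taylor} against a coupling $\pi$ of $\mu_0$ and $\tilde\mu$ with $c(\pi)<\infty$. Since $p\ge2$,
\begin{equation}\label{eq:integrated}
\Big|J(\tilde\mu)-J(\mu_0)-\int g(x)\cdot(\tilde x-x)\,d\pi\Big|\le K\,c(\pi)^2.
\end{equation}
The integral is at most $G\,c(\pi)$ by H\"older's inequality. Letting $c(\pi)$ decrease to $W_p(\mu_0,\tilde\mu)$ gives $V_\delta\le U_\delta+K\delta^2$.

For the reverse bound, fix $\epsilon>0$ and a dense sequence in the unit ball of $\|\cdot\|$. Let $u(x)$ be its first term satisfying $g(x)\cdot u(x)>\|g(x)\|_*-\epsilon$; this defines a Borel map. Put $r:=(\|g\|_*/G)^{q-1}$, or $r:=1$ if $q=1$ or $G=0$. Then $\|r\|_{L^p(\mu_0)}=1$ and $\E[r\|g\|_*]=G$. The law $\pi$ of $(x,\,x+\delta r(x)u(x))$ thus satisfies
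\[
c(\pi)\le\delta,\qquad\int g(x)\cdot(\tilde x-x)\,d\pi\ge\delta(G-\epsilon).
\]
Applying \eqref{eq:integrated} and letting $\epsilon\to0$ gives $V_\delta\ge U_\delta-K\delta^2$. When $K$ does not depend on $\theta$, both bounds pass to the infimum over $\Theta$.
\end{proof}

\subsection{Uniformity in the parameters}\label{sec:uniform}

This section is not needed for either proof. It explains the form of the statement of Theorem \ref{thm:main}.

\begin{example}\label{ex}
Take $d=T=1$, $\|\cdot\|=|\cdot|$, $f(\xi,\vartheta)=\sin\xi$ and $\Phi=0$. The map $\varphi(x):=X_{x,1}$ is smooth, with $\varphi'>0$ and $\varphi(x+2\pi)=\varphi(x)+2\pi$. Since $\varphi'(\pi)=e^{-1}$ and $\varphi'(2\pi)=e$, there is an $x_0$ with $\varphi''(x_0)>0$. Let $\mu_0$ be the Dirac mass at $x_0$, and let $\Theta$ consist of all Borel controls. Both choices of $\ell$ below satisfy Assumption 1.8 of \cite{GT}.

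(i) \emph{The Hessian bound can fail.} For $\ell(\xi,\vartheta)=\xi^2/2$ we have $j''=(\varphi')^2+\varphi\varphi''$, which tends to infinity along $x_0+2\pi n$. So (b) fails, although $b\equiv0$ and (a) holds.

(ii) \emph{The factor $1+b(\theta)$ is needed.} Let $\Theta_0=[1,\infty)$ and $\ell(\xi,\vartheta)=\vartheta(\xi-\varphi(x_0))-\log\vartheta$, so that $b(\theta)=\theta_T$. Put $s:=\delta\varphi'(x_0)$ and $\tilde s:=\varphi(x_0+\delta)-\varphi(x_0)$. There is a $\kappa>0$ such that $s+\kappa\delta^2\le\tilde s\le1$ for small $\delta>0$. Moving the mass to $x_0+\delta$ shows that
\[
V_\delta(\theta)\ge\tilde s\,\theta_T-\log\theta_T,\qquad\text{whereas}\qquad U_\delta(\theta)=s\,\theta_T-\log\theta_T.
\]
Hence $V_\delta(\theta)-U_\delta(\theta)\ge\kappa\,b(\theta)\delta^2$, which is unbounded on $\Theta$. Minimizing over $\theta_T$ gives $V_\delta^*-U_\delta^*\ge\log(\tilde s/s)\ge\log(1+\kappa\delta/\varphi'(x_0))$, which is not $O(\delta^2)$.
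\end{example}

\begin{remark}\label{rem:nonneg}
If $\ell,\Phi\ge0$, then Assumption \ref{A1} alone gives $V_\delta^*-U_\delta^*=O(\delta^2)$ as $\delta\to0$. Indeed, \eqref{eq:R} for a unit step against the gradient gives $|\nabla_\xi\ell|\le\ell+L/2$, and likewise for $\Phi$. Trajectories starting in $\supp\mu_0$ are uniformly bounded, so $b(\theta)\le J(\mu_0,\theta)+C$. Since $J(\mu_0,\theta)$ is at most $U_\delta(\theta)$ and at most $V_\delta(\theta)$, \eqref{eq:main} yields
\[
V_\delta\le U_\delta+C\delta^2(1+U_\delta),\qquad U_\delta\le V_\delta+C\delta^2(1+V_\delta)
\]
on $\Theta$, with a larger $C$. Now take infima, and note that $U_\delta^*$ and $V_\delta^*$ are bounded for $\delta\le1$.
\end{remark}

\subsection{Pontryagin principle for the regularized problem}\label{sec:pmp}

We repeat the computation of Step 1 with $(X,P)$ as the state and $(\alpha,\beta)$ as its dual variable. This time the control is varied and the input is fixed.

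\begin{proof}[Proof of Theorem \ref{thm:pmp}]
We omit the subscript $x\in\supp\mu_0$, and discard the null set on which $\beta_0$ is undefined. The function $k(t):=1+|\Phi(0,\theta_t)|+|\nabla_\xi\Phi(0,\theta_t)|$ is integrable. Equations \eqref{eq:beta} and \eqref{eq:alpha}, solved in this order, are linear, with bounded boundary data and Borel coefficients bounded by $Ck(t)$. Their solutions therefore exist, are Borel in $x$, and are bounded uniformly in $(x,t)$. Write $z=(X,P)$, $w=(\alpha,\beta)$ and $F(\xi,\varrho,\vartheta):=(f,\,-D_\xi f^\top\varrho+\nabla_\xi\Phi)$. Then
\begin{equation}\label{eq:ham}
H=w\cdot F-\Phi,\qquad\dot z=F(z,\theta_t),\qquad\dot w=-\nabla_zH(z,w,\theta_t).
\end{equation}
The function
\[
h(t,\vartheta):=\E[H(z_t,w_t,\vartheta)-H(z_t,w_t,\theta_t)]
\]
is integrable in $t$ and continuous in $\vartheta$. As $\Theta_0$ is separable, it suffices to fix $\vartheta$ and prove that $h(\tau,\vartheta)\le0$ at every common Lebesgue point $\tau\in(0,T)$ of $k$ and $h(\cdot,\vartheta)$. Constants below do not depend on $x$, $t$ or $\epsilon$.

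For $0<\epsilon<\tau$, let $\tilde\theta$ equal $\vartheta$ on $I:=(\tau-\epsilon,\tau)$ and $\theta$ elsewhere. Let $\tilde z$ be its state, and let $\Delta$ denote the change of a quantity from $\theta$ to $\tilde\theta$. By \eqref{eq:gronwall}, $z$ and $\tilde z$ stay in a fixed ball. On that ball $F$ is Lipschitz in $z$ uniformly in the parameter, and $|F(\cdot,\vartheta)-F(\cdot,\theta_t)|\le Ck(t)$. Also $\int_Ik\le C\epsilon$. Gr\"onwall's inequality, applied forward from $\Delta X_0=0$ and then backward from $|\Delta P_T|\le L|\Delta X_T|$, gives
\begin{equation}\label{eq:lip}
|\Delta z_t|\le C\epsilon.
\end{equation}

The product rule, \eqref{eq:ham} and the boundary conditions give
\begin{gather*}
\frac{d}{dt}(w\cdot\Delta z)=H(z,w,\tilde\theta_t)-H(z,w,\theta_t)+\Delta\Phi+\rho_t,\\
w_0\cdot\Delta z_0=\beta_0\cdot\Delta P_0,\qquad w_T\cdot\Delta z_T=-\Delta\ell+\sigma,
\end{gather*}
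where
\[
\rho_t:=H(\tilde z,w,\tilde\theta_t)-H(z,w,\tilde\theta_t)-\nabla_zH(z,w,\theta_t)\cdot\Delta z,
\qquad
\sigma:=(R_\ell-\beta_T\cdot R_{\nabla_\xi\ell})(X_T,\tilde X_T).
\]
Integrating in $t$ and $x$, we obtain
\begin{equation}\label{eq:identity2}
\E[\Delta j+\beta_0\cdot\Delta P_0]=-\int_Ih(t,\vartheta)\,dt+\E\Big[\sigma-\int_0^T\rho_t\,dt\Big].
\end{equation}
By \eqref{eq:lip}, $|\sigma|\le C\epsilon$ and $|\rho_t|\le Ck(t)\epsilon$. Each fixed $t$ lies outside $I$ for small $\epsilon$, and $\rho_t$ is then a Taylor remainder of the $C^1$ function $H(\cdot,w_t,\theta_t)$. So $\rho_t$, like $\sigma$, is $o(\epsilon)$ pointwise. By dominated convergence, the last term of \eqref{eq:identity2} is $o(\epsilon)$.

Finally, $|\cdot|^q$ is locally Lipschitz, and it is differentiable at $P_0$ for $\mu_0$-a.e.\ $x$. Hence \eqref{eq:lip} and dominated convergence give $\Delta(G^q)=q\,\E[|P_0|^{q-2}P_0\cdot\Delta P_0]+o(\epsilon)$. Since $G(\theta)>0$, this implies $\delta\,\Delta G=\E[\beta_0\cdot\Delta P_0]+o(\epsilon)$. By optimality and \eqref{eq:identity2},
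\[
0\le\Delta U_\delta=-\int_Ih(t,\vartheta)\,dt+o(\epsilon)=-\epsilon\,h(\tau,\vartheta)+o(\epsilon),
\]
so $h(\tau,\vartheta)\le0$.
\end{proof}

\section{Conclusions}\label{sec:concl}

The first order expansion needs a quadratic bound on the Taylor remainder of the loss only at base points in the support of the data. The identity \eqref{eq:identity} provides this bound for displacements of every size, even when the Hessian of the loss is unbounded or does not exist. It also identifies the gradient, and it gives a dependence on the parameters that Example \ref{ex} shows to be of the right order. Applied to the state $(X,P)$, the same product rule yields the Pontryagin principle for the regularized problem.

\end{document}
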